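# A sharp threshold for nonadditivity of quantum capacity in erasure channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two quantum channels used together can have more quantum capacity than the sum of their separate capacities. Leditzky, Leung, Siddhu, Smith and Smolin found this effect between platypus channels and erasure channels of sufficiently large dimension. Here we characterize the erasure channels for which it can occur at all. In every dimension $d\ge2$ there is a threshold $\lambda_c(d)$, given by a variational formula, with $1/(3d)\le\lambda_c(d)<1/(2d+1)$. If the erasure probability lies strictly between $\lambda_c(d)$ and $1$, the quantum capacity is super-additive with a suitable finite-dimensional partner. At or below the threshold it is additive with every finite-dimensional channel. Our partners are built from a quantum one-time pad. The construction also gives partners for qubit amplitude damping channels with damping probability in $(0,1/2)$, and for every channel of full Choi rank whose capacity is positive and attained at a finite block length. Using an additivity theorem of Zhen and Wang, it gives partners for the qubit depolarizing channel with error probability in $(0,0.135]$.

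---

***Introduction.*** The quantum capacity measures how many qubits a noisy channel can protect per use. For a channel $\mathcal K$ with complement $\mathcal K^c$, let $\Delta(\mathcal K,\rho)=S(\mathcal K(\rho))-S(\mathcal K^c(\rho))$ be the coherent information, and let $\mathcal Q^{(1)}(\mathcal K)$ be its maximum over inputs. The capacity is $\mathcal Q(\mathcal K)=\lim_n\frac1n\mathcal Q^{(1)}(\mathcal K^{\otimes n})$ [1].

This number can understate the value of a channel, because there are pairs with [2]
$$\mathcal Q(\mathcal K\otimes\mathcal T)>\mathcal Q(\mathcal K)+\mathcal Q(\mathcal T).\tag{1}$$
When (1) holds we call $\mathcal T$ a *partner* of $\mathcal K$. All channels in this paper are finite-dimensional. Entanglement-breaking and Hadamard channels have no partner [3]. For most other channels, deciding whether a partner exists is difficult, since the capacities in (1) are regularized.

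The usual test case is the erasure channel $\mathcal E_{\lambda,d}$, which replaces a $d$-dimensional input by a flag with probability $\lambda$. Its capacity is $\max\{(1-2\lambda)\log d,0\}$ [4]. It appears in the original superactivation example [2], and in extensions to $\lambda>1/2$ in large dimension [5]. The rocket-channel code of Smith and Smolin [6], run at a general erasure probability, gives a partner when $2/\log d<\lambda\le1/2$. For small $\lambda$ this requires a dimension exponential in $1/\lambda$.

Leditzky, Leung, Siddhu, Smith and Smolin [7] showed that the much simpler platypus channel $\mathcal M_{d+1}$ can be a partner of $\mathcal E_{\lambda,d}$. They certified this numerically for $0.37\le\lambda\le0.57$ and suitable $d\ge4$, and gave an asymptotic argument for general $\lambda$ and sufficiently large $d$. For qubit erasure they found super-additive coherent information when $0.41\lesssim\lambda\lesssim0.72$. They also found it for amplitude damping, depolarizing and random qubit channels. Their capacity statements for qubit channels assume the spin alignment conjecture; see [8] for later work on platypus additivity.

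Further partners for erasure channels appear in [9, 10]. Bhalerao et al. [11] recently proved that all sufficiently low-noise channels have $\mathcal Q=\mathcal Q^{(1)}$. They also showed that the qubit depolarizing channel $\mathcal D_p$, with $0<p\le0.0444$, is a partner of the amplitude damping channel $\mathcal A_\gamma$ for $1/2\le\gamma<1$.

These results give sufficient conditions. They leave open how large an erasure channel must be to have a partner, and whether a noisy one can fail to have any. We answer both questions.

***Main results.*** Let $A$ have dimension $d$ and maximally mixed state $\pi$. For a state $\rho_{AF}$ and a unit vector $\psi\in A$, put $\rho_\psi=d\,\langle\psi|\rho|\psi\rangle$, a positive operator on $F$. With $\mathbb E$ the Haar average over $\psi$, define
$$R(\rho)=D(\rho_{AF}\|\pi\otimes\rho_F),\qquad M(\rho)=\mathbb E\operatorname{Tr}\rho_\psi(\log\rho_\psi-\log\rho_F).\tag{2}$$
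Thus $M$ is what remains of the relative entropy $R$ after $A$ is measured in a random basis. Set
$$\lambda_c(d)=\inf_\rho\frac{M(\rho)}{R(\rho)},\tag{3}$$
where the infimum is over all finite-dimensional $F$ and all states with $R(\rho)>0$. Our first result identifies this ratio as the exact onset of super-additivity.

**Theorem 1.** *Let $d\ge2$. The channel $\mathcal E_{\lambda,d}$ has a partner if and only if $\lambda_c(d)<\lambda<1$. If $\lambda\le\lambda_c(d)$, both $\mathcal Q^{(1)}$ and $\mathcal Q$ are additive on $\mathcal E_{\lambda,d}\otimes\mathcal K$ for every channel $\mathcal K$. Moreover,*
$$\frac1{3d}\le\frac{3(d+2)}{8(d+1)^2}\le\lambda_c(d)\le\lambda_d^*<\frac1{2d+1},\tag{4}$$
*where*
$$\lambda_d^*=\frac1{d+1}\left(d-\frac{\log(1+1/d)}{\log\big(d^2/(d^2-1)\big)}\right).$$

For a given $\lambda\in(0,1)$, every dimension $d\ge\max\{2,1/(2\lambda)\}$ therefore admits super-additivity, and no dimension $d\le1/(3\lambda)$ does. The qubit erasure channel has a partner for $0.197\le\lambda<1$ and none for $\lambda\le1/6$.

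Our second result treats the other kinds of channel considered in [7]. Here $p$ is the total probability of a Pauli error.

**Theorem 2.** *Each of the following channels has a partner.*

*(a) Any $\mathcal K$ with positive definite Choi matrix and $\mathcal Q(\mathcal K)=\frac1n\mathcal Q^{(1)}(\mathcal K^{\otimes n})>0$ for some $n$.*

*(b) The qubit amplitude damping channel $\mathcal A_\gamma$, for $0<\gamma<1/2$.*

*(c) The qubit depolarizing channel $\mathcal D_p$, for $0<p\le0.135$.*

By [11, Theorem 2], a channel with input dimension $d\ge2$ and $\mathcal Q^{(1)}\ge\log d-1/(12d^2)$ has $\mathcal Q=\mathcal Q^{(1)}$. Part (a) thus covers almost every such channel. Part (b) and [11] together cover all $0<\gamma<1$. Part (c) does not require the value of $\mathcal Q(\mathcal D_p)$. It is the only part of either theorem that uses the recent preprint of Zhen and Wang [12].

We outline the arguments next. Complete proofs are in the Supplementary information.

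***The pad channel.*** Take any channel $\Psi:C\to W$, with isometry $J:C\to W\otimes V$ and $v=\dim V\ge2$. Let $P_x$, $x\in\mathbb Z_v^2$, be the Weyl operators on $V$. The *pad channel* $\mathcal T_{\Psi,m}$ takes as input $C$ and $m$ key registers of dimension $v^2$. Its isometry is
$$|\phi\rangle_C|x_1\dots x_m\rangle\mapsto\frac1{\sqrt m}\sum_{j=1}^m\underbrace{|j\rangle|x_1\dots x_m\rangle}_{\text{output}}\otimes\underbrace{|j\rangle\,(I_W\otimes P_{x_j})J|\phi\rangle}_{\text{environment}}.\tag{5}$$
The receiver gets the keys. The environment gets $W$, together with $V$ encrypted under a randomly chosen key. The split into a control input and a data input follows the retro-correctable and rocket channels [13, 6].

Let $S_{\min}$ denote minimum output entropy, and put $S_\infty(\Psi)=\inf_n\frac1nS_{\min}(\Psi^{\otimes n})$. We show that
$$(2m-1)\log v-S_{\min}(\Psi)\le\mathcal Q(\mathcal T_{\Psi,m})\le(2m-1)\log v-S_\infty(\Psi)+\frac{\log\dim C}m.\tag{6}$$
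Since $S_{\min}(\Psi)\le\log v$, the capacity is positive for $m\ge2$.

***Violation of strong additivity.*** Suppose $C$ is entangled with the input of a second channel. Then $W$ becomes correlated with the second environment, which lowers the joint entropy of the two environments. The price is that $W$ no longer has minimal entropy.

For $\mathcal E_{\lambda,d}$ and a maximally entangled input, the saving is $\lambda R(\rho)$, where $\rho$ is the Choi state of $\Psi$. For a depolarizing $\Psi$ the price is $M(\rho)$. The choice $\Psi_d(\xi)=(dI-\xi)/(d^2-1)$ gives, for $\lambda\le1/2$,
$$\mathcal Q(\mathcal T_{\Psi_d,m}\otimes\mathcal E_{\lambda,d})-\mathcal Q(\mathcal T_{\Psi_d,m})-\mathcal Q(\mathcal E_{\lambda,d})\ge(\lambda-\lambda_d^*)\log\frac{d^2}{d^2-1}-\frac{\log d}m.\tag{7}$$
For large $m$ this is an explicit partner whenever $\lambda_d^*<\lambda\le1/2$. To reach $\lambda_c(d)$, we symmetrize a nearly optimal state in (3). We then erase its output most of the time, which makes the regularization in $S_\infty$ harmless.

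***Strong additivity below the threshold.*** Given a joint input to $\mathcal E_{\lambda,d}\otimes\mathcal K$, measure the erasure input in a random basis. This produces an ensemble of inputs to $\mathcal K$ alone. When $\lambda\le\lambda_c(d)$, its average coherent information is at least the joint value minus $(1-2\lambda)\log d$. The comparison uses (3) on the environment side and an uncertainty relation on the receiver side. The lower bound in (4) comes from the first three moments of a Haar-random vector.

***Discussion.*** Theorem 1 shows that the growing dimension in [7] is unavoidable as $\lambda\to0$, for platypus channels and for any replacement. It also shows that growth of order $1/\lambda$ is enough. Erasure channels with $0<\lambda\le\lambda_c(d)$ are neither entanglement-breaking nor Hadamard, yet they are additive with every channel. Amplitude damping is also degradable at low noise, but it has a partner at arbitrarily small positive damping.

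Our partners are much larger than platypus channels, and they depend on the channel being assisted. We have not evaluated (3) in closed form, and we do not know whether $\lambda_c(d)=\lambda_d^*$. Nor do we know whether the block-length assumption in Theorem 2(a) can be removed.

### References

1. S. Lloyd, Phys. Rev. A **55**, 1613 (1997); P. W. Shor, MSRI lecture (2002); I. Devetak, IEEE Trans. Inf. Theory **51**, 44 (2005).
2. G. Smith and J. Yard, Science **321**, 1812 (2008).
3. A. Winter and D. Yang, *Potential capacities of quantum channels*, arXiv:1505.00907, and references therein.
4. C. H. Bennett, D. P. DiVincenzo and J. A. Smolin, Phys. Rev. Lett. **78**, 3217 (1997).
5. F. G. S. L. Brandão, J. Oppenheim and S. Strelchuk, arXiv:1107.4385.
6. G. Smith and J. A. Smolin, Phys. Rev. Lett. **103**, 120503 (2009). See also K. Li, A. Winter, X. Zou and G. Guo, ibid., 120501.
7. F. Leditzky, D. Leung, V. Siddhu, G. Smith and J. A. Smolin, *Generic nonadditivity of quantum capacity in simple channels*, arXiv:2202.08377.
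8. Tripodo, *Coherent information of platypus channels: exact additivity and the one-qutrit-environment bound*, Hexagon 2612.04149v2 (2026).
9. Z. Wu, Q. Zhao and Z. Ma, arXiv:2505.24661.
10. P. Wu and Y. Wang, arXiv:2510.04527.
11. S. Bhalerao, L. Lami, F. Leditzky, D. Leung, F. A. Mele, G. Smith and M. Tomamichel, *Single-letter quantum capacity of low-noise channels*, arXiv:2612.22841.
12. G. Zhen and X. Wang, *Strong additivity of minimum output von Neumann entropy for all qubit-input channels*, arXiv:2612.35180.
13. C. H. Bennett, I. Devetak, P. W. Shor and J. A. Smolin, arXiv:quant-ph/0406086.
14. C. King, IEEE Trans. Inf. Theory **49**, 221 (2003).
15. M. Berta, M. Christandl, R. Colbeck, J. M. Renes and R. Renner, Nature Phys. **6**, 659 (2010).
16. R. Alicki and M. Fannes, J. Phys. A **37**, L55 (2004).
17. V. Siddhu, Nature Commun. **12**, 5750 (2021).
18. A. Lesniewski and M. B. Ruskai, J. Math. Phys. **40**, 5702 (1999).
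19. L. Gao and C. Rouzé, Arch. Ration. Mech. Anal. **245**, 183 (2022); L. Gao, M. Junge, N. LaRacuente and H. Li, arXiv:2209.11684.
20. L. H. Wolff, P. Belzig, M. Christandl, B. Durhuus and M. Tomamichel, arXiv:2408.17290.
21. H.-Y. Huang, R. Kueng and J. Preskill, Nature Phys. **16**, 1050 (2020).
22. C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, Phys. Rev. Lett. **83**, 3081 (1999).
23. F. G. S. L. Brandão, M. Piani and P. Horodecki, Nature Commun. **6**, 7908 (2015).
24. V. Giovannetti and R. Fazio, Phys. Rev. A **71**, 032314 (2005).
25. A. Cross, K. Li and G. Smith, Phys. Rev. Lett. **118**, 040501 (2017).

---

# Supplementary information

Section I collects notation and known results. Section II proves the additive half of Theorem 1 and the lower bounds in (4). Section III proves the rest of Theorem 1, and Section IV proves Theorem 2.

## I. Preliminaries

Logarithms are base two unless stated otherwise, and $h$ is the binary entropy. We write $[\psi]=|\psi\rangle\langle\psi|$, and $\Phi$ for the maximally entangled state. We use $S(Z)=-\operatorname{Tr}Z\log Z$ for every $Z\ge0$, normalized or not. Since $\mathbb E\rho_\psi=\rho_F$, definition (2) reads
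$$R(\rho)=\log d-S(A|F),\qquad M(\rho)=S(F)-\mathbb E\,S(\rho_\psi).\tag{8}$$
Complementary channels have the same $S_{\min}$ and the same $S_\infty$. Besides the standard entropy inequalities, we use the following facts.

**(F1)** [14] For $-1/(d^2-1)\le\eta\le1$, the $d$-dimensional channel $\xi\mapsto\eta\xi+(1-\eta)\pi$ has $S_\infty=S_{\min}$.

**(F2)** [12, Corollary 2] If $\Psi$ has a qubit input, then $S_{\min}(\Psi\otimes\Psi')=S_{\min}(\Psi)+S_{\min}(\Psi')$ for every channel $\Psi'$. In particular, $S_\infty(\Psi)=S_{\min}(\Psi)$.

**(F3)** [15] If $X$ and $Z$ are the outcomes of measuring $A$ in two mutually unbiased bases, then $S(X|F)+S(Z|F)\ge\log d+S(A|F)$.

**(F4)** [16] The conditional entropy $S(W|F)$ is uniformly continuous in trace norm, with a modulus that depends only on $\dim W$.

**(F5)** If $\tau,\nu$ are states and $\Pi$ projects onto the support of $\tau$, then, as $t\downarrow0$,
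$$S((1-t)\tau+t\nu)=S(\tau)+\operatorname{Tr}[(I-\Pi)\nu]\,t\log(1/t)+O(t).$$
This is the log-singularity of [17]. It holds because the eigenvalues emerging from zero are $t\mu_i+O(t^2)$, where the $\mu_i$ are the eigenvalues of $\nu$ compressed to $\ker\tau$.

## II. Strong additivity of quantum capacity involving $\mathcal E_{\lambda,d}$

### A. Information retained by a random measurement

Fix $\rho_{AF}$ and restrict $F$ to the support of $\rho_F$. Put $\sigma=\pi\otimes\rho_F$, $\delta=\rho-\sigma$ and $\rho_t=\sigma+t\delta$.

**Lemma 3.** *For every state $\rho_{AF}$ and every $0\le\eta<1$,*
$$\frac{3(d+2)}{8(d+1)^2}R(\rho)\le M(\rho)\le\frac12R(\rho),\tag{9}$$
$$R(\rho_\eta)\ge\big(\eta+(1-\eta)\ln(1-\eta)\big)R(\rho).\tag{10}$$

The integral method below comes from [18, 19], and reverse convexity bounds of the type (10) are known [19]. A related comparison, between entanglement-assisted and unassisted classical capacity, is studied in [20]. The third-moment computation is an operator-valued form of the variance calculation for classical shadows [21].

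*Proof.* The claims do not depend on the base, so we use natural logarithms.

*Upper bound.* For an orthonormal basis $\{e_i\}$ with outcome $X$,
$$\frac1d\sum_i\operatorname{Tr}\rho_{e_i}(\ln\rho_{e_i}-\ln\rho_F)=\ln d-S(X|F).$$
By (F3), the values for two mutually unbiased bases sum to at most $R$. Rotating the pair by a Haar-random unitary gives $2M\le R$.

*Integral representation.* For $\omega>0$ and Hermitian $Z$, define
$$\|Z\|_\omega^2=\int_0^1\max_Y\Big\{2\operatorname{Re}\operatorname{Tr}Y^\dagger Z-u\operatorname{Tr}\omega YY^\dagger-(1-u)\operatorname{Tr}\omega Y^\dagger Y\Big\}du.\tag{11}$$
This is nonincreasing in $\omega$ and homogeneous of degree $-1$ in $\omega$. In an eigenbasis of $\omega$, the maximum equals $\sum_{ij}|Z_{ij}|^2/(u\omega_i+(1-u)\omega_j)$. Its integral is $\sum_{ij}|Z_{ij}|^2(\ln\omega_i-\ln\omega_j)/(\omega_i-\omega_j)$, which is the second derivative of $-S(\omega+sZ)$ at $s=0$.

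Since $\operatorname{Tr}\delta=\mathbb E\operatorname{Tr}\delta_\psi=0$, Taylor's formula gives
$$R(\rho_\eta)=\int_0^\eta(\eta-t)\|\delta\|_{\rho_t}^2dt,\qquad M(\rho)=\int_0^1(1-t)\,\mathbb E\|\delta_\psi\|^2_{(\rho_t)_\psi}dt.\tag{12}$$
The first identity extends to $\eta=1$ by continuity.

The function $g(t)=(1-t)\|\delta\|_{\rho_t}^2=\|\delta\|^2_{\sigma+t\rho/(1-t)}$ is nonincreasing and has integral $R(\rho)$. Chebyshev's integral inequality therefore gives
$$\int_0^1w(t)g(t)\,dt\ge R(\rho)\int_0^1w(t)\,dt\quad\text{for every nonincreasing }w.\tag{13}$$
Taking $w(t)=\max\{\eta-t,0\}/(1-t)$ proves (10).

*Haar moments.* Write $\langle T\rangle=\langle\psi|T|\psi\rangle$, and let $\Gamma$ denote transposition on $A$. The average $\mathbb E[\psi]^{\otimes k}$ is the sum of all permutation operators divided by $d(d+1)\cdots(d+k-1)$. If $\operatorname{Tr}_AT=0$, every permutation that fixes a factor $T$ or $T^\dagger$ contributes zero. Hence, for any $Z$ on $AF$,
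$$\mathbb E\operatorname{Tr}Z_\psi\langle T\rangle=\frac{\operatorname{Tr}ZT}{d+1},\tag{14}$$
$$\mathbb E\operatorname{Tr}Z_\psi\langle T\rangle^\dagger\langle T\rangle=\frac{\operatorname{Tr}(I\otimes Z_F+Z)T^\dagger T+\operatorname{Tr}Z^\Gamma(T^\Gamma)^\dagger T^\Gamma}{(d+1)(d+2)}.\tag{15}$$

The map $X\mapsto\operatorname{Tr}(X)I-X^{\mathsf T}$ is completely positive, so $\rho^\Gamma\le I\otimes\rho_F=d\sigma$. Thus $\rho_t^\Gamma\le(1-t+td)\sigma$. Also $\operatorname{Tr}\sigma(T^\Gamma)^\dagger T^\Gamma=\operatorname{Tr}\sigma T^\dagger T$, because $(T^\Gamma)^\dagger T^\Gamma$ and $T^\dagger T$ have the same partial trace over $A$. Substituting $Z=\rho_t$ in (15) gives
$$(d+1)\,\mathbb E\operatorname{Tr}(\rho_t)_\psi\langle T\rangle^\dagger\langle T\rangle\le\operatorname{Tr}\Omega_tT^\dagger T,\tag{16}$$
where
$$\Omega_t=(1+at)\sigma+\frac t{d+2}\rho,\qquad a=\frac{d-2}{d+2}.$$

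*Test operators.* Write an arbitrary $Y$ on $AF$ as $Y=I\otimes y+T$ with $\operatorname{Tr}_AT=0$. Define the $\psi$-dependent operator
$$\hat Y=\frac y{d+2}+\langle T\rangle.$$
Since $\operatorname{Tr}_A\delta=0$, equation (14) gives
$$(d+1)\,\mathbb E\operatorname{Tr}\hat Y^\dagger\delta_\psi=\operatorname{Tr}Y^\dagger\delta.$$
Abbreviate $I\otimes y$ to $y$, and note that $\operatorname{Tr}\sigma y^\dagger T=0$. Equations (14) and (16) give
$$\begin{aligned}(d+1)\,\mathbb E\operatorname{Tr}(\rho_t)_\psi\hat Y^\dagger\hat Y&\le\frac{d+1}{(d+2)^2}\operatorname{Tr}\sigma y^\dagger y+\frac{2t}{d+2}\operatorname{Re}\operatorname{Tr}\rho y^\dagger T+\operatorname{Tr}\Omega_tT^\dagger T\\&\le\operatorname{Tr}\Omega_tY^\dagger Y.\end{aligned}$$
In the second line the cross terms agree exactly, and the first term is bounded using $\Omega_t\ge\sigma$. The map $Y\mapsto\hat Y$ commutes with adjoints, so the same bound holds for $\hat Y\hat Y^\dagger$ and $YY^\dagger$.

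For each $u$, take the maximizer $Y$ in (11) for $\|\delta\|^2_{\Omega_t}$, and use $\hat Y$ as a test operator for $\|\delta_\psi\|^2_{(\rho_t)_\psi}$. For $t<1$ we obtain
$$(d+1)\,\mathbb E\|\delta_\psi\|^2_{(\rho_t)_\psi}\ge\|\delta\|_{\Omega_t}^2\ge\frac{g(t)}{1+at}.$$
The last step uses $\Omega_t\le(1+at)\big(\sigma+t\rho/(1-t)\big)$.

Now apply (12), then (13), then Jensen's inequality for the density $2(1-t)$, whose mean is $1/3$:
$$M\ge\frac R{d+1}\int_0^1\frac{1-t}{1+at}dt\ge\frac R{2(d+1)(1+a/3)}=\frac{3(d+2)}{8(d+1)^2}R.\qquad\square$$

Since $9d(d+2)-8(d+1)^2=(d-2)(d+4)\ge0$, this proves the lower bounds in (4). It also shows that $\lambda_c(d)\le1/2$.

### B. Additivity for $\lambda\le\lambda_c(d)$

Let $\mathcal K$ have input $A'$, output $F$ and environment $F'$. Fix a joint input $\xi_{AA'}$ and apply the isometry of $\mathcal K$. Write $R_F,M_F$ and $R_{F'},M_{F'}$ for the quantities (2) of the marginals on $AF$ and $AF'$. Separating the two erasure branches gives
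$$\begin{aligned}\Delta(\mathcal E_{\lambda,d}\otimes\mathcal K,\xi)&=(1-\lambda)[S(AF)-S(F')]+\lambda[S(F)-S(AF')]\\&=(1-2\lambda)\log d+S(F)-S(F')-(1-\lambda)R_F+\lambda R_{F'}.\end{aligned}\tag{17}$$

Put $q_\psi=\operatorname{Tr}\xi_\psi$, so that $\mathbb Eq_\psi=1$. Whenever $q_\psi>0$, the state $\xi_\psi/q_\psi$ is an input to $\mathcal K$. The terms $q_\psi\log q_\psi$ cancel between output and environment, so (8) gives
$$\mathcal Q^{(1)}(\mathcal K)\ge\mathbb E\,q_\psi\Delta(\mathcal K,\xi_\psi/q_\psi)=S(F)-S(F')-M_F+M_{F'}.\tag{18}$$

Let $\lambda\le\lambda_c(d)$. Then $\lambda R_{F'}\le M_{F'}$ by (3), and $(1-\lambda)R_F\ge R_F/2\ge M_F$ by (9). Comparing (17) with (18) yields
$$\mathcal Q^{(1)}(\mathcal E_{\lambda,d}\otimes\mathcal K)\le(1-2\lambda)\log d+\mathcal Q^{(1)}(\mathcal K).$$
Product inputs attain equality. Because $\mathcal K$ is arbitrary, we can remove erasure channels one at a time:
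$$\mathcal Q^{(1)}(\mathcal E_{\lambda,d}^{\otimes n}\otimes\mathcal K^{\otimes n})=n(1-2\lambda)\log d+\mathcal Q^{(1)}(\mathcal K^{\otimes n}).$$
Dividing by $n$ and taking the limit proves additivity of $\mathcal Q$.

At the other endpoint, $\lambda=1$, the output is constant and the receiver can prepare it locally. That channel has no partner either.

## III. Violation of strong additivity of quantum capacity involving $\mathcal E_{\lambda,d}$

### A. The $\mathcal T_{\Psi,m}$ channel

**Lemma 4.** *The bounds (6) hold. Furthermore, let $\mathcal K:A\to B$ have environment $E$, and let $\phi_{CA}$ be a pure state. Apply the isometries of $\Psi$ and $\mathcal K$ to $\phi$, and set*
$$G=S_\infty(\Psi)+S(B)-S(EW).\tag{19}$$
*Then*
$$\mathcal Q(\mathcal T_{\Psi,m}\otimes\mathcal K)-\mathcal Q(\mathcal T_{\Psi,m})\ge G-\frac{\log\dim C}m.$$
*In particular, $\mathcal K$ has a partner whenever $G>\mathcal Q(\mathcal K)$.*

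*Proof. Lower bounds.* Use $\phi$ together with independent, maximally mixed keys. The receiver holds a uniform index $j$, maximally mixed keys and $B$, in a product state. Averaging over $P_x$ depolarizes $V$ completely. The environment therefore holds a uniform $j$, a maximally mixed $V$ and $EW$, also in a product state. Hence
$$\mathcal Q(\mathcal T_{\Psi,m}\otimes\mathcal K)\ge(2m-1)\log v+S(B)-S(EW).\tag{20}$$
Taking $\mathcal K$ trivial gives the left side of (6).

*Upper bound.* Fix any input to $n$ uses of $\mathcal T_{\Psi,m}$. Let $\omega$ be the state obtained by measuring all $nm$ keys in the computational basis, with joint outcome $X$, and applying $J^{\otimes n}$. For an index string $\mathbf j=(j_1,\dots,j_n)$, let $X_{\mathbf j}$ be the $n$ selected keys.

Both parties hold the uniform string $\mathbf j$, so its entropy cancels in the coherent information. Given $\mathbf j$, the diagonal of the receiver's state is the distribution of $X$. Its entropy is thus at most $S(X)$.

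Given $\mathbf j$, the environment's state $\zeta_{\mathbf j}$ arises from $\omega_{X_{\mathbf j}W^nV^n}$ by applying the selected Weyl operators and discarding the keys. The same operation sends $\pi\otimes\omega_{W^nV^n}$ to $\omega_{W^n}\otimes\pi_{V^n}$. Data processing for relative entropy gives
$$S(W^n)+n\log v-S(\zeta_{\mathbf j})\le2n\log v-S(X_{\mathbf j}|W^nV^n).$$

The $m$ strings $\mathbf j+(r,\dots,r)$, taken modulo $m$, select every key exactly once. Subadditivity of conditional entropy then gives
$$\mathbb E_{\mathbf j}S(X_{\mathbf j}|W^nV^n)\ge\frac1mS(X|W^nV^n)\ge\frac{S(X)-n\log\dim C}m.$$
The last step holds because $X$ is classical and $W^nV^n$ is an isometric image of $C^n$.

The coherent information is therefore at most
$$\Big(1-\frac1m\Big)S(X)+n\log v-S(W^n)+\frac nm\log\dim C.$$
Inserting $S(X)\le2nm\log v$ and $S(W^n)\ge nS_\infty(\Psi)$ proves the right side of (6). Subtracting it from (20) completes the proof. $\square$

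Two forms of (19) will be useful. If $\phi=\Phi$, then
$$G=\Delta(\mathcal K,\pi)+I(E:W)-\big[S(W)-S_\infty(\Psi)\big].\tag{21}$$
For $\mathcal K=\mathcal E_{\lambda,d}$, the first two terms equal $(1-2\lambda)\log d+\lambda I(A:W)$. Alternatively, we may choose a channel $\Lambda:C\to V$ and let $\Psi$ be its complement. The state on $BEWV$ is pure, so
$$G=S_\infty(\Lambda)-S(V|B).\tag{22}$$

### B. An explicit partner for $\lambda_d^*<\lambda\le1/2$

The channel $\Psi_d$ is the depolarizing channel with $\eta=-1/(d^2-1)$. Its large ratio of entanglement-assisted to unassisted classical capacity is known [22, 20]. Its Choi state is $\rho=(I-\Phi)/(d^2-1)$. A pure input gives the output eigenvalue $1/(d+1)$ once and $d/(d^2-1)$ with multiplicity $d-1$. Therefore
$$R(\rho)=I(A:W)=\log\frac{d^2}{d^2-1},$$
$$M(\rho)=\log d-S_{\min}(\Psi_d)=\frac d{d+1}\log\frac{d^2}{d^2-1}-\frac1{d+1}\log\frac{d+1}d=\lambda_d^*R(\rho).$$
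This proves $\lambda_c(d)\le\lambda_d^*$. Together with (F1), Lemma 4 and (21), it also proves (7).

With $x=1/d$, the remaining inequality $\lambda_d^*<1/(2d+1)$ rearranges to
$$2(1+x)\ln(1+x)+(2-x^2)\ln(1-x)>0.$$
The left side equals $\sum_{k\ge4}c_kx^k$, where
$$c_k=\frac{2(-1)^k}{k(k-1)}-\frac2k+\frac1{k-2}.$$
Here $c_4=1/6$ and $c_5=-1/6$. For $k\ge6$ we have $c_k\ge-\frac{k-3}{(k-1)(k-2)}>-1/6$. The sum therefore exceeds $\frac16\big(x^4-\frac{x^5}{1-x}\big)$, which is nonnegative for $x\le1/2$. This completes the proof of (4).

### C. Partners for $\lambda_c(d)<\lambda\le1/2$

We first turn an arbitrary state into a channel whose minimum output entropy is controlled by $M$.

**Lemma 5.** *Given $\rho_{AF}$ and $\epsilon>0$, there are unitaries $U_1,\dots,U_N$ on $A$ such that*
$$\tilde\rho_{AW}=\frac1N\sum_lU_l\rho U_l^\dagger\otimes[l],\qquad W=F\otimes\mathbb C^N,$$
*is the Choi state of a channel $\Psi$ with $I(A:W)=R(\rho)$ and $S(W)-S_{\min}(\Psi)\le M(\rho)+\epsilon$.*

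*Proof.* The function $\psi\mapsto S(\rho_\psi)$ is uniformly continuous. Apply the law of large numbers to Haar-random unitaries at the points of a finite net of the sphere. This gives a finite list satisfying
$$\frac1N\sum_lS(\rho_{U_l^\dagger\varphi})\ge\mathbb E\,S(\rho_\psi)-\epsilon\quad\text{for every unit vector }\varphi.$$
Replace the list by all products $P_xU_l$, with $P_x$ the Weyl operators on $A$. The inequality persists, and now $\tilde\rho_A=\pi$. Hence $\tilde\rho$ is the Choi state of a channel, with $\Psi([\bar\varphi])=\tilde\rho_\varphi$.

This output has entropy $\log N+\frac1N\sum_lS(\rho_{U_l^\dagger\varphi})$, while $S(W)=\log N+S(F)$. The entropy bound follows from (8). Finally, $I(A:W)=\frac1N\sum_lR(U_l\rho U_l^\dagger)=R(\rho)$. $\square$

The next lemma deals with regularization. Its proof adapts the monogamy argument of [23].

**Lemma 6.** *Let $\Psi:C\to W$ be a channel, and let $\Psi^{(k)}$ be $\Psi$ followed by erasure with probability $1-1/k$. For every $\epsilon>0$ and all sufficiently large integers $k$,*
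$$S_\infty(\Psi^{(k)})\ge h(1/k)+\frac{S_{\min}(\Psi)-\epsilon}k.$$

*Proof.* Fix an input to $n$ uses, and expand the output entropy by the chain rule. The $i$th term is $h(1/k)+S(W|F)/k$, evaluated on $(\Psi\otimes\mathrm{id})(\xi_{CF})$. Here $C$ is the $i$th input and $F$ consists of the first $i-1$ outputs.

If $\xi_{CF}$ is separable, concavity of conditional entropy gives $S(W|F)\ge S_{\min}(\Psi)$. By (F4), it suffices to show that $\xi_{CF}$ approaches the separable states as $k\to\infty$, uniformly in $n$, $i$ and the input.

Deliver each earlier output of $\Psi$ to one of $k$ receivers, chosen uniformly and independently, and give the others an erasure flag. This defines a state on $CF_1\dots F_k$ whose marginal on every $CF_r$ is $\xi_{CF}$. We measure $F_1,\dots,F_k$ in turn, with outcomes $Y_1,\dots,Y_k$, choosing each basis from the earlier outcomes as follows.

Let $c=\dim C$, and let $T_1,\dots,T_{c^2}$ be a Hilbert–Schmidt orthonormal basis of Hermitian operators on $C$. Given the outcomes $y$ before step $r$, expand
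$$\Theta_y=\xi^y_{CF_r}-\xi_C^y\otimes\xi_{F_r}^y=\sum_bT_b\otimes\Theta_{y,b}.$$
Choose $b$ to maximize $\|\Theta_{y,b}\|_1$, and measure $F_r$ in an eigenbasis of $\Theta_{y,b}$. Since $\|T_b\|_1\le\sqrt c$ and $\|T_b\|_\infty\le1$ for every basis element,
$$\|\Theta_y\|_1\le c^{5/2}\|\Theta_{y,b}\|_1=c^{5/2}\operatorname{Tr}\big[(T_b\otimes\operatorname{sgn}\Theta_{y,b})\Theta_y\big]\le c^{5/2}\sqrt{2I(C:Y_r|y)}.$$
The last step is Pinsker's inequality for the measured state.

The chain rule gives $\sum_rI(C:Y_r|Y_{<r})\le\log c$. For some $r$, therefore, $\mathbb E_y\|\Theta_y\|_1\le c^{5/2}\sqrt{2\log c/k}$. This bounds the distance from $\xi_{CF}$ to the separable state $\mathbb E_y\,\xi_C^y\otimes\xi_{F_r}^y$. $\square$

Now let $\lambda_c(d)<\lambda\le1/2$. By (3), there are $\rho$ and $\epsilon>0$ with $\lambda R(\rho)>M(\rho)+2\epsilon$. Take $\Psi$ from Lemma 5 and $k$ from Lemma 6.

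The Choi state of $\Psi^{(k)}$ has mutual information $R(\rho)/k$ and output entropy $h(1/k)+S(W)/k$. Applying (21) to $\Psi^{(k)}$ gives
$$G\ge(1-2\lambda)\log d+\frac{\lambda R(\rho)-M(\rho)-2\epsilon}k>\mathcal Q(\mathcal E_{\lambda,d}).$$
Lemma 4 supplies a partner.

### D. Partners for $1/2<\lambda<1$

Use (22) with the qubit channel $\Lambda(\xi)=\xi/2+I/4$ and the input $|\phi\rangle=\sqrt{1-\epsilon}\,|00\rangle+\sqrt\epsilon\,|11\rangle$. By (F1), $S_\infty(\Lambda)=h(1/4)$.

Before erasure, the state on $VA$ is $\frac12[\phi]+\frac14I\otimes\phi_A$. Two of its eigenvalues are $(1-\epsilon)/4$ and $\epsilon/4$. The other two nonzero eigenvalues have sum $3/4$ and product $5\epsilon(1-\epsilon)/16$, so the smaller is $5\epsilon/12+O(\epsilon^2)$. Since $S(A)=h(\epsilon)$,
$$S(V|A)=h(1/4)-\tfrac13\epsilon\log(1/\epsilon)+O(\epsilon),\qquad S(V)=h(1/4)+O(\epsilon).$$

After erasure, $S(V|B)=(1-\lambda)S(V|A)+\lambda S(V)$. Therefore
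$$G=\frac{1-\lambda}3\,\epsilon\log(1/\epsilon)+O(\epsilon).$$
For small $\epsilon$ this exceeds $\mathcal Q(\mathcal E_{\lambda,d})=0$. Theorem 1 is proved.

## IV. Violation of strong additivity of quantum capacity involving other channels

### A. Channels of full Choi rank

Let $\mathcal K$ have input dimension $d\ge2$. Let $\phi_{CA}$, with $\dim C=d$, purify an input attaining $\mathcal Q^{(1)}(\mathcal K)$. Put $\tau=(\mathrm{id}\otimes\mathcal K)([\phi])$, and let $\Pi$ be its support projector.

Use (22) with $\Lambda(\xi)=(1-t)\xi+t\pi$. By (F1) and (F5),
$$S_\infty(\Lambda)=(1-1/d)\,t\log(1/t)+O(t).$$
The state on $VB$ is $(1-t)\tau+t\pi\otimes\tau_B$. A second use of (F5) gives
$$G=\mathcal Q^{(1)}(\mathcal K)+\frac{\operatorname{Tr}[\Pi(I\otimes\tau_B)]-1}d\,t\log(1/t)+O(t).\tag{23}$$

Suppose the Choi matrix is positive definite and $\mathcal Q^{(1)}(\mathcal K)>0$. The optimal input is then mixed, so the support projector $P$ of $\phi_C$ has rank at least two. Positive definiteness gives $\Pi=P\otimes I$. The trace in (23) is thus at least two, and $G>\mathcal Q^{(1)}(\mathcal K)$ for small $t$. This proves Theorem 2(a) when $n=1$.

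For general $n$, this argument gives a partner $\mathcal T$ of $\mathcal K^{\otimes n}$. It is also a partner of $\mathcal K$, because
$$n\mathcal Q(\mathcal T\otimes\mathcal K)\ge(n-1)\mathcal Q(\mathcal T)+\mathcal Q(\mathcal T\otimes\mathcal K^{\otimes n})>n\mathcal Q(\mathcal T)+n\mathcal Q(\mathcal K).$$

### B. Amplitude damping channel

The Kraus operators of $\mathcal A_\gamma$ are $[0]+\sqrt{1-\gamma}\,[1]$ and $\sqrt\gamma\,|0\rangle\langle1|$. For $0<\gamma<1/2$ it is known [24] that
$$\mathcal Q(\mathcal A_\gamma)=\mathcal Q^{(1)}(\mathcal A_\gamma)=\max_{0\le z\le1}\big[h((1-\gamma)z)-h(\gamma z)\big]>0,$$
attained on the input $(1-z)[0]+z[1]$.

The bracket vanishes at both endpoints, so a maximizer has $0<z<1$. Put $b=(1-\gamma)z$. Stationarity gives $(1-\gamma)h'(b)=\gamma h'(\gamma z)>0$, and hence $b<1/2$.

The support of $\tau$ is spanned by $|10\rangle$ and $\sqrt{1-z}\,|00\rangle+\sqrt b\,|11\rangle$, and $\tau_B=(1-b)[0]+b[1]$. Therefore
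$$\operatorname{Tr}[\Pi(I\otimes\tau_B)]=1-b+\frac{(1-z)(1-b)+b^2}{1-z+b}=1+\frac{(1-z)(1-2b)}{1-z+b}>1.$$
Equation (23) and Lemma 4 prove Theorem 2(b).

### C. Depolarizing channel

Let $0<p\le0.135$, so that $\mathcal D_p(\xi)=\eta\xi+(1-\eta)\pi$ with $\eta=1-4p/3\ge0.82$. The constant $\kappa=\eta+(1-\eta)\ln(1-\eta)$ increases with $\eta$ and exceeds $0.511$ at $\eta=0.82$. Thus $\kappa>1/2$.

Use the dilation that records the Pauli error. Then $\theta=\mathcal D_p^c(\pi)=\operatorname{diag}(1-p,p/3,p/3,p/3)$, and every input gives an environment state with this diagonal. Put $\Delta_0=\Delta(\mathcal D_p,\pi)=1-S(\theta)$, which is positive in our range.

For a state $\rho_{AF}$, apply the dilation to $A$ and define
$$R_B=D(\rho_{BF}\|\pi\otimes\rho_F)=1-S(B|F),\qquad R_E=D(\rho_{EF}\|\theta\otimes\rho_F)=S(\theta)-S(E|F).$$
Data processing gives $R_E\le R(\rho)\le2$. Let $\beta=\sup_\rho(R_E-R_B)$, over all finite-dimensional $F$, so that $0\le\beta\le2$.

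We bound the capacity by the telescoping argument of [25]. For any input to $n$ uses, set $F_i=B_{<i}E_{>i}$. Then
$$S(B^n)-S(E^n)=\sum_{i=1}^n\big[S(B_i|F_i)-S(E_i|F_i)\big]\le n(\Delta_0+\beta).$$
Hence $\mathcal Q(\mathcal D_p)\le\Delta_0+\beta$.

If $\beta=0$, then $\mathcal Q(\mathcal D_p)=\mathcal Q^{(1)}(\mathcal D_p)=\Delta_0>0$. The Choi matrix is positive definite, so Theorem 2(a) applies.

Suppose $\beta>0$. Equations (9) and (10) give $R_B-M\ge(\kappa-\frac12)R$. Since $R\ge R_E-R_B$,
$$R_E-M\ge\big(\kappa+\tfrac12\big)(R_E-R_B).$$
Because $\kappa+\frac12>1$, there are a state $\rho$ and an $\epsilon>0$ with $R_E-M>\beta+\epsilon$.

Take $\Psi$ from Lemma 5 for this state. Unitary covariance of $\mathcal D_p$ makes $R_E$ invariant under unitaries on $A$, so $I(E:W)=R_E$. The channel $\Psi$ has a qubit input, so (F2) gives $S_\infty(\Psi)=S_{\min}(\Psi)$. Equation (21) now yields
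$$G\ge\Delta_0+R_E-M-\epsilon>\Delta_0+\beta\ge\mathcal Q(\mathcal D_p).$$
Lemma 4 supplies a partner, which completes the proof of Theorem 2.
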